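# Necessary and sufficient conditions for the tail behaviour of Poisson mixture distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** The ratio of successive tail probabilities governs how the maxima of count data behave. We compute all limit points of this ratio for a Poisson mixture with an arbitrary mixing distribution $F$. The ratio tends to $(1+\beta)^{-1}$ if and only if $-\log\overline F(x)/x\to\beta$, and we also give the exact condition for a null limit. We then characterize attraction to the Gumbel law for a class of auxiliary functions containing all regularly varying ones. As a consequence, $F$ and its Poisson mixture are simultaneously in the Gumbel domain when $\overline F(x)/\overline F(x+\sqrt x)$ is bounded. Examples show that no unbounded rate can be allowed.

## 1 Introduction

Poisson mixtures, in which the Poisson mean $\lambda$ is random, are a standard model for overdispersed counts (Grandell, 1997; Karlis & Xekalaki, 2005). Write $F$ for the distribution of $\lambda$ and $F_M$ for that of the count. When large counts matter, one needs to know which features of $F$ determine the extremes of $F_M$.

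Anderson (1970) singled out three behaviours of the ratio $\overline F_M(n+1)/\overline F_M(n)$. The limit $1$ is necessary for membership in a domain of attraction of maxima. A limit in $(0,1)$ places the distribution close to the Gumbel domain (see also Shimura, 2012). The limit $0$ is equivalent to the concentration of the sample maximum on two consecutive integers. Building on Willmot (1990) and Perline (1998), Valiquette et al. (2023, Theorem 1) established that, for $k\ge1$,

$$
\lim_{n\to\infty}\frac{\overline F_M(n+k)}{\overline F_M(n)}=
\begin{cases}
1&\text{if $F$ is in the Fréchet domain or satisfies Perline's conditions,}\\
(1+\beta)^{-k}&\text{if $\overline F(x+t)\sim e^{-\beta t}\,\overline F(x)$ for all $t$, with $\beta>0$,}\\
0&\text{if $F$ has bounded support and is in a domain of attraction.}
\end{cases}
$$

Perline's conditions ask for an eventually decreasing density whose hazard rate $h$ satisfies $(1/h)'\to0$ and $h(x)=o(x^{-1/2})$. They imply that $F_M$ is in the Gumbel domain. All these conditions are only sufficient. They leave out the Weibull distributions with shape $\alpha\ge1/2$, $\alpha\ne1$, and Valiquette et al. ask for an extension to Weibull tails.

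The exponent $1/2$ is also familiar from work on sampling a process at a random time, where tail equivalence of $F$ and $F_M$ is tied to the condition $\overline F(x+\sqrt x)\sim\overline F(x)$ (Asmussen, Klüppelberg & Sigman, 1999; Foss & Korshunov, 2000; Jelenković, Momčilović & Zwart, 2004). The first two of these papers also give exact asymptotics for lighter tails under smoothness assumptions.

This article removes all assumptions on $F$ from the classification. We determine the limit points of the ratio (Theorem 1) and deduce a necessary and sufficient condition for each of Anderson's three cases (Theorem 2). Since the limit $1$ does not guarantee attraction, we also give a criterion for the Gumbel domain which needs no smoothness of $F$ and holds on both sides of the exponent $1/2$ (Theorem 3).

Section 2 contains these results. Section 3 applies them to Weibull tails and shows that the resulting conditions are sharp. Section 4 states what remains open.

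## 2 Tail behaviour of an arbitrary Poisson mixture

We first express the tail of the mixture through a convex function. This convexity replaces the regularity usually required of $F$, both for the tail ratio and for the Gumbel domain.

### 2.1 Notation and preliminary results

Let $\lambda\ge0$ have right endpoint $x_0\in(0,\infty]$. For $x>0$, set
$$H(x)=-\log P(\lambda\ge x),\qquad \Phi(x)=x+H(x).$$
The function $H$ is nondecreasing and left-continuous, hence lower semicontinuous. Let $T_s$ be a $\mathrm{Gamma}(s,1)$ variable independent of $\lambda$, and define, for $s>0$,
$$H_M(s)=-\log E\,e^{-H(T_s)},\qquad K(s)=\log\int_0^\infty x^{s-1}e^{-\Phi(x)}dx=\log\Gamma(s)-H_M(s).$$
Both functions are smooth, $H_M$ is nondecreasing, and $K$ is convex by Hölder's inequality.

Viewing $T_{n+1}$ as an arrival time of a Poisson process gives the classical formula $\overline F_M(n)=P(T_{n+1}\le\lambda)=e^{-H_M(n+1)}$. Thus $r_n=\overline F_M(n)/\overline F_M(n-1)$ satisfies
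$$\log(nr_n)=K(n+1)-K(n),\tag{1}$$
and $nr_n$ is nondecreasing.

Let $W_s$ have density $x^{s-1}e^{-\Phi(x)-K(s)}$, so that
$$P(W_s\in B)=e^{H_M(s)}E\big[e^{-H(T_s)};\,T_s\in B\big].\tag{2}$$
We have $EW_s=se^{H_M(s)-H_M(s+1)}\le s$ and $EW_n=nr_n$.

The variable $Z_s=(s-T_s)/\sqrt s$ is asymptotically standard normal. Restricting the expectation defining $H_M$ to $\{T_s\le s\}$ therefore gives
$$e^{H_M(s)}\le3e^{H(s)}\quad\text{for large }s.\tag{3}$$
Chernoff's bound, followed by an integration, gives
$$P(Z_s\ge z)\le e^{-z^2/2}\quad(z\ge0),\qquad E\,e^{(Z_s^+)^2/4}\le2.\tag{4}$$
Applying Stirling's formula to the density of $Z_s$ on $[z,z+1]$ yields a matching lower bound, so
$$\log P(Z_s\ge z)\sim-z^2/2\quad\text{when }z\to\infty,\ z=o(\sqrt s).\tag{5}$$

We denote the Weibull, Gumbel and Fréchet domains by $\mathcal D_-$, $\mathcal D_0$ and $\mathcal D_+$, and use the following facts (Resnick, 1987, Chapter 1). Members of $\mathcal D_-$ have a finite right endpoint, and members of $\mathcal D_+$ have a regularly varying tail. A distribution $G$ with infinite right endpoint is in $\mathcal D_0$ if and only if, for some positive function $a$,
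$$\overline G(x+ta(x))/\overline G(x)\to e^{-t}\quad\text{for all }t\in\mathbb R.\tag{6}$$
We then write $G\in\mathcal D_0(a)$. The auxiliary function $a$ can be taken continuous. It satisfies $a(x)=o(x)$, and $a(x+ta(x))\sim a(x)$ locally uniformly in $t$.

Finally, monotone functions converging pointwise to a continuous limit converge locally uniformly. We use this without further mention. It shows, for instance, that (6) is unchanged if $\overline G$ is replaced by its left-continuous version.

### 2.2 A complete classification of Poisson mixtures

The limit points of the tail ratio are described by two indices.

**Definition 1.** For $x_0=\infty$ and distinct $x,y>0$, let
$$S(x,y)=\frac{\Phi(x)-\Phi(y)}{\log x-\log y}.$$
The **slope indices** of $F$ are
$$\kappa_-=\liminf_{x\to\infty}\ \sup_{0<y<x}\frac{S(x,y)}x,\qquad \kappa_+=\limsup_{x\to\infty}\ \inf_{y>x}\frac{S(x,y)}x.$$
For $x_0<\infty$, we set $\kappa_-=\kappa_+=\infty$.

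To relate these indices to $K$, we compare an integral with the maximum of its integrand. This is the usual device behind Tauberian theorems of exponential type (Kasahara, 1978; Bingham, Goldie & Teugels, 1987, Section 4.12), used here without regular variation.

Suppose $x_0=\infty$ and $s>0$. The function $x\mapsto s\log x-\Phi(x)$ is upper semicontinuous, tends to $-\infty$ at $0$, and is strictly decreasing on $[s,\infty)$. It therefore attains its maximum $g(s)$ at some $m_s\in(0,s]$, and we fix any such choice. The function $g$ is convex, and
$$g(s')\ge g(s)+(s'-s)\log m_s\qquad(s,s'>0).\tag{7}$$
The maximality of $m_s$ also means that
$$S(m_s,y)\le s\le S(m_s,y')\qquad(y<m_s<y').\tag{8}$$

**Proposition 1.** *If $x_0=\infty$, then $m_s\to\infty$, $K(s)=g(s)+O(\log s)$, and*
$$\liminf_{s\to\infty}\frac s{m_s}=\kappa_-,\qquad\limsup_{s\to\infty}\frac s{m_s}=\kappa_+.$$
*In particular, $1\le\kappa_-\le\kappa_+\le\infty$.*

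*Proof.* For every $A>0$ we have $s\log m_s\ge g(s)\ge s\log A-\Phi(A)$. Hence $m_s\to\infty$ and $g(s)\to\infty$.

Since $\Phi$ is increasing,
$$e^{K(s)}\ge e^{-\Phi(m_s)}\int_0^{m_s}x^{s-1}dx=e^{g(s)}/s.$$
Markov's inequality gives $P(W_s\le2s)\ge1/2$. Splitting the integral at $1$, we get, for $s\ge1$,
$$e^{K(s)}\le2\int_0^{2s}x^{s-1}e^{-\Phi(x)}dx\le 2/s+2e^{g(s)}\log(2s).$$
This proves the estimate for $K$.

By (8), $\liminf s/m_s\ge\kappa_-$ and $\limsup s/m_s\le\kappa_+$. If $c>\kappa_-$, there are arbitrarily large $x$ with $S(x,y)<cx$ for all $y<x$. For $s=cx$, no $y<x$ is then a maximizer, so $s/m_s\le c$. If $0<c<\kappa_+$, there are arbitrarily large $x$ with $S(x,y)>cx$ for all $y>x$. For $s=cx$, no $y>x$ is a maximizer, so $s/m_s\ge c$. ∎

**Theorem 1.** *For every mixing distribution and every integer $k\ge1$, the set of limit points of $\overline F_M(n+k)/\overline F_M(n)$ is the interval $[\kappa_+^{-k},\kappa_-^{-k}]$, where $\infty^{-k}=0$.*

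*Proof.* If $x_0<\infty$, then $nr_n=EW_n\le x_0$ and the ratio tends to $0$.

Suppose $x_0=\infty$. Take $s\in[n-2\sqrt n,n-\sqrt n]$ and $s'\in[n+\sqrt n,n+2\sqrt n]$. By (1) and convexity,
$$\frac{K(n)-K(s)}{n-s}\le\log(nr_n)\le\frac{K(s')-K(n)}{s'-n}.$$
By Proposition 1, replacing $K$ by $g$ changes the outer terms by $O(n^{-1/2}\log n)$. Then (7) gives, uniformly in $s$ and $s'$,
$$(1-o(1))\frac{m_s}s\le r_n\le(1+o(1))\frac{m_{s'}}{s'}.\tag{9}$$
Every large real number is an admissible $s$ for some $n$, and an admissible $s'$ for another. Hence $r_n$ has the same lower and upper limits as $m_s/s$, namely $1/\kappa_+$ and $1/\kappa_-$.

The ratio in the statement is $R_n=r_{n+1}\cdots r_{n+k}\in(0,1]$. Since $nr_n$ is nondecreasing,
$$(1-o(1))\,r_{n+1}^k\le R_n\le(1+o(1))\,r_{n+k}^k,\qquad \frac{R_{n+1}}{R_n}\ge\frac{n+1}{n+k+1}.$$
The first relation shows that $R_n$ has lower limit $\kappa_+^{-k}$ and upper limit $\kappa_-^{-k}$. Every level strictly between these is crossed downwards infinitely often. By the second relation the downward steps tend to $0$, so every such level is a limit point. ∎

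We can now characterize Anderson's three cases.

**Theorem 2.** *Let $F$ be any mixing distribution and $k\ge1$ an integer.*

*(A) For $0\le\beta<\infty$,*
$$\lim_{n\to\infty}\frac{\overline F_M(n+k)}{\overline F_M(n)}=(1+\beta)^{-k}\quad\Longleftrightarrow\quad\lim_{x\to\infty}\frac{-\log\overline F(x)}x=\beta.$$

*(B) The ratio tends to $0$ if and only if either $x_0<\infty$, or $x_0=\infty$ and*
$$\lim_{x\to\infty}\ \sup_{0<y<x}\frac{H(x)-H(y)}{x\log(x/y)}=\infty.\tag{10}$$

*In all other cases the ratio has no limit.*

*Proof.* (A) Both sides force $x_0=\infty$. Put $c=1+\beta$. By Theorem 1 and Proposition 1, the left side means $m_s\sim s/c$. Since $H(x)\le-\log\overline F(x)\le H(x+1)$, the right side means $\Phi(x)\sim cx$.

Suppose $m_s\sim s/c$. By (7), $g'(s)=\log m_s$ almost everywhere, and integration gives $g(s)=s\log(s/c)-s+o(s)$. Therefore
$$\Phi(m_s)=s\log m_s-g(s)\sim s.$$
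For $\varepsilon\in(0,1)$ and large $x$, we have $m_{(1-\varepsilon)cx}\le x\le m_{(1+\varepsilon)cx}$. As $\Phi$ is increasing, $\Phi(x)\sim cx$.

For the converse, suppose more generally that $\Phi$ is regularly varying with index $\rho>0$. Then $S(x,tx)\sim\Phi(x)(t^\rho-1)/\log t$ for fixed $t\ne1$. Inserting this in (8) and letting $t$ tend to $1$ from each side gives
$$s\sim\rho\,\Phi(m_s).\tag{11}$$
When $\Phi(x)\sim cx$, this reads $m_s\sim s/c$.

(B) By Theorem 1, the limit is $0$ if and only if $\kappa_-=\infty$. For $y<x$, the quotient in (10) differs from $S(x,y)/x$ by $(x-y)/(x\log(x/y))$, which lies in $(0,1)$.

Finally, any limit belongs to $[0,1]$ and so falls under (A) or (B). ∎

Theorem 2 contains Theorem 1 of Valiquette et al. (2023). Indeed, $H(x)=o(x)$ in the Fréchet domain and under Perline's conditions, while their exponential tail condition gives $H(x)\sim\beta x$. The theorem also shows that the local regularity of $F$ is irrelevant in case (A). For example, $F_M$ is long-tailed whenever $H(x)=o(x)$, even if $F$ is purely atomic and not long-tailed.

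### 2.3 Conditions for $F_M\in\mathcal D_0$

Here we assume $x_0=\infty$, since otherwise $F_M$ is in no domain of attraction. Call a positive continuous function $a$ a **scale** if $a(x)\to\infty$ and $a(x)=o(x)$. If $F_M\in\mathcal D_0$, then $F_M$ is long-tailed (Anderson, 1970), so its auxiliary function can be taken to be a scale.

We have $e^{-H_M(x+1)}\le\overline F_M(x)\le e^{-H_M(x)}$. For a scale $a$, the relation $F_M\in\mathcal D_0(a)$ is therefore equivalent to
$$H_M(s+ta(s))-H_M(s)\to t\quad\text{for all }t\in\mathbb R.\tag{12}$$
The corresponding condition on $H$ involves longer intervals. Set
$$b(x)=a(x)+\frac x{a(x)},\qquad L(x)=\frac{b(x)}{a(x)}=1+\frac x{a(x)^2},$$
and note that $2\sqrt x\le b(x)=o(x)$.

**Definition 2.** A nondecreasing function $V$ satisfies the **coarse Gumbel condition** for the scale $a$ if
$$\lim_{x\to\infty}\frac{V(x+tb(x))-V(x)}{L(x)}=t\quad\text{for all }t\in\mathbb R.\tag{13}$$

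**Definition 3.** A scale $a$ is **steady** if $a(x+tb(x))\sim a(x)$ locally uniformly in $t\in\mathbb R$.

Every regularly varying scale is steady. So is every auxiliary function with $\sqrt x/a(x)$ bounded, because then $b=O(a)$. If $a$ is steady, the functions $b$, $L$ and $x/a(x)$ also change by a factor $1+o(1)$ over distances $O(b(x))$.

We need three propositions. The first bounds the increments of $H$.

**Proposition 2.** *If $H$ satisfies (13), then $a$ is steady and, for large $s$,*
$$H(s)-H(y)\le104\,L(s)+\frac{(s-y)^2}{8s}\qquad(0<y\le s).\tag{14}$$

*Proof.* If $a$ is not steady, there are $\varepsilon>0$, $x_j\to\infty$ and $y_j=x_j+O(b(x_j))$ with $|\log(a(y_j)/a(x_j))|\ge\varepsilon$. By continuity, we can move $y_j$ towards $x_j$ until equality holds. Then $b(y_j)/b(x_j)$ is bounded away from $0$ and $\infty$. By (13) at $y_j$, the increment $H(y_j+b(y_j))-H(y_j)$ is equivalent to $b(y_j)/a(y_j)$. By (13) at $x_j$, it is equivalent to $b(y_j)/a(x_j)$. This is a contradiction.

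Put $v(x)=x/a(x)$, so that $v\le b$ and $L=bv/x=1+v^2/x$. For large $x$,
$$H(x)-H(x-b(x))\le2L(x),\qquad v(x-b(x))\le v(x)+b(x)/100.$$
Define $u_0=s$ and $u_{j+1}=u_j-b(u_j)$, as long as $u_j$ is in the range where these inequalities hold. Since $L=o(b)$, summing the first inequality gives $H(s)=o(s)$. This proves (14) for $y\le s/2$.

For $y>s/2$, put $z=s-y$ and choose $J$ with $u_{J+1}<y\le u_J$. For $j\le J$ we have $u_j>s/2$ and $v(u_j)\le w:=v(s)+z/100$. Hence
$$H(s)-H(y)\le2\sum_{j<J}\frac{b(u_j)v(u_j)}{u_j}+2+\frac{2v(u_J)^2}{u_J}\le2+\frac{4(wz+w^2)}s.$$
To conclude, note that
$$4(wz+w^2)\le4v(s)^2+5v(s)z+z^2/16\le104\,v(s)^2+z^2/8.\qquad∎$$

For the mixture, convexity makes the coarse condition equivalent to the usual one.

**Proposition 3.** *For a steady scale $a$, $F_M\in\mathcal D_0(a)$ if and only if $H_M$ satisfies (13).*

*Proof.* Assume (12). By steadiness, $H_M(y+ua(s))-H_M(y)\to u$ uniformly for $|u|\le1$ and $|y-s|\le|t|b(s)$. Cut the segment from $s$ to $s+tb(s)$ into at most $|t|L(s)+1$ pieces of length at most $a(s)$. Summing the increments gives $tL(s)+o(L(s))$, which is (13).

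Conversely, assume that $\psi_s(t)=[H_M(s+tb(s))-H_M(s)]/L(s)$ tends to $t$. We must show that $L(s)\psi_s(t/L(s))\to t$. It suffices to treat sequences along which $L(s)$ is bounded or tends to infinity. The bounded case follows from local uniformity.

In the other case $a(s)^2/s\to0$. Convexity of $K$ gives $H_M''(s)\le(\log\Gamma)''(s)\sim1/s$. So, for $|t|\le1$ and large $s$,
$$\psi_s''(t)\le(1+o(1))\frac{b(s)^2}{sL(s)}=(1+o(1))\Big(1+\frac{a(s)^2}s\Big)\le2.$$
The functions $\psi_s(t)-t^2$ are thus concave on $[-1,1]$ and converge to $t-t^2$. When differentiable concave functions converge to a differentiable limit on an open interval, their derivatives converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Hence $\psi_s'\to1$ uniformly near $0$, and the mean value theorem concludes. ∎

The third proposition locates $W_s$ and does not require steadiness. Its moment generating function argument is standard for exponential families (see Balkema, Klüppelberg & Resnick, 1999).

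**Proposition 4.** *Let $F_M\in\mathcal D_0(a)$ for a scale $a$, and let $s\to\infty$ along a sequence such that $\sqrt s/a(s)\to\theta\in[0,\infty]$.*

*(A) If $\theta<\infty$, then $(s-W_s)/\sqrt s$ converges in distribution to $N(\theta,1)$.*

*(B) If $\theta=\infty$, then $(s-W_s)/b(s)\to1$ in probability.*

*If instead $F_M\in\mathcal D_+$, the conclusion of (A) holds with $\theta=0$.*

*Proof.* For $u=O(\sqrt s)$, Stirling's formula gives
$$\log E(W_s/s)^{-u}=K(s-u)-K(s)+u\log s=\frac{u^2}{2s}+H_M(s)-H_M(s-u)+o(1).$$

In case (A), take $u=t\sqrt s$. By (12) the limit is $t^2/2+\theta t$ for every real $t$. For $F_M\in\mathcal D_+$, regular variation gives the same limit with $\theta=0$. Hence $-\sqrt s\log(W_s/s)$ converges in distribution to $N(\theta,1)$.

In case (B), take $u=ta(s)$. The limit is $t$, so $-a(s)\log(W_s/s)\to1$ in probability. Moreover, $b(s)\sim s/a(s)$.

In both cases $W_s/s\to1$ in probability, so $-\log(W_s/s)$ can be replaced by $(s-W_s)/s$. ∎

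**Theorem 3.** *Let $x_0=\infty$ and let $a$ be a scale. Then $H$ satisfies the coarse Gumbel condition for $a$ if and only if $a$ is steady and $F_M\in\mathcal D_0(a)$. In that case,*
$$H(s)-H_M(s)=\frac s{2a(s)^2}+o(L(s)).\tag{15}$$

*Proof.* By Proposition 2, $a$ is steady under either hypothesis. Relation (15) then implies that $H-H_M$ changes by $o(L(s))$ between $s$ and $s+tb(s)$. So, given (15), $H$ satisfies (13) if and only if $H_M$ does. By Proposition 3, it remains to derive (15) from each hypothesis.

It suffices to do so along sequences with $\sqrt s/a(s)\to\theta\in[0,\infty]$. Write $b=b(s)$ and $L=L(s)$. We always have $b^2/s\ge L$. When $\theta=\infty$, we have $b^2/s\sim L\sim s/a(s)^2\to\infty$.

(A) *Suppose that $H$ satisfies (13).* Write
$$e^{H(s)-H_M(s)}=EY_s,\qquad Y_s=e^{H(s)-H(T_s)}\le\exp\big(104L+(Z_s^+)^2/8\big),$$
where the bound comes from (14). By (4), $EY_s^2\le2e^{208L}$.

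If $\theta<\infty$, then $L$ is bounded and $(Y_s)$ is uniformly integrable. By (13), $H(s)-H(s-z\sqrt s)\to\theta z$ locally uniformly in $z$. The asymptotic normality of $Z_s$ then gives $EY_s\to e^{\theta^2/2}$, which is (15).

If $\theta=\infty$, we use Laplace's method. By (13) and (5),
$$EY_s\ge e^{H(s)-H(s-b)}P(T_s\le s-b)=e^{(1/2+o(1))L}.$$
For the upper bound, fix $\varepsilon>0$ and an integer $N$ with $(N\varepsilon)^2/4\ge104$. Split the expectation according to $D=(s-T_s)/b$, and use (13) and (4).

- The event $\{D\le\varepsilon\}$ contributes at most $e^{(\varepsilon+o(1))L}$.
- For $1\le j<N$, the event $\{j\varepsilon<D\le(j+1)\varepsilon\}$ contributes at most $e^{((j+1)\varepsilon-(j\varepsilon)^2/2+o(1))L}\le e^{(1/2+\varepsilon+o(1))L}$.
- By the Cauchy–Schwarz inequality, the event $\{D>N\varepsilon\}$ contributes at most $\sqrt2\,e^{(104-(N\varepsilon)^2/4)L}\le\sqrt2$.

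Since $\varepsilon$ is arbitrary, $\log EY_s\sim L/2$, which is (15).

(B) *Suppose that $a$ is steady and $F_M\in\mathcal D_0(a)$.* For an interval $I=[u,w]$ with $0<u<w$, formula (2) and the monotonicity of $H$ give
$$H(u)\le H_M(s)+\log\frac{P(T_s\in I)}{P(W_s\in I)}\le H(w).\tag{16}$$

If $\theta<\infty$, apply (16) to $[s,s+\varepsilon\sqrt s]$ and $[s-\varepsilon\sqrt s,s]$. This bounds $H(s)-H_M(s)$ from above and from below. Let $s\to\infty$ using Proposition 4(A), and then let $\varepsilon\to0$. Both bounds tend to $\log(\varphi(0)/\varphi(\theta))=\theta^2/2$, where $\varphi$ is the standard normal density. This is (15).

If $\theta=\infty$, fix $\varepsilon\in(0,1/2)$ and put
$$s_\pm=s+(1\pm2\varepsilon)b,\qquad I_\pm=[s_\pm-(1+\varepsilon)b,\ s_\pm-(1-\varepsilon)b].$$
The interval $I_+$ lies to the right of $s$, and $I_-$ lies to its left. By steadiness, $\sqrt{s_\pm}/a(s_\pm)\to\infty$ and $b(s_\pm)\sim b$. Proposition 4(B) therefore gives $P(W_{s_\pm}\in I_\pm)\to1$. By (5) and Proposition 3,
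$$\log P(T_{s_\pm}\in I_\pm)=-\big(\tfrac12(1-\varepsilon)^2+o(1)\big)L,\qquad H_M(s_\pm)=H_M(s)+(1\pm2\varepsilon+o(1))L.$$
Applying (16) at $s_\pm$ yields
$$1-2\varepsilon-\tfrac12(1-\varepsilon)^2+o(1)\le\frac{H(s)-H_M(s)}L\le1+2\varepsilon-\tfrac12(1-\varepsilon)^2+o(1).$$
Letting $\varepsilon\to0$ proves (15). ∎

When $\sqrt x/a(x)$ is bounded, so is $L$, and condition (13) for $H$ is the same as $F\in\mathcal D_0(a)$. When $a(x)=o(\sqrt x)$, it only constrains $H$ over the longer distance $x/a(x)$, and it allows errors of size $o(x/a(x)^2)$. In the first regime, the result can be stated without reference to a scale. Put
$$\Delta(x)=H(x+\sqrt x)-H(x).$$

**Corollary 1.** *If $x_0=\infty$ and $\Delta$ is bounded, then $F_M\in\mathcal D_0$ if and only if $F\in\mathcal D_0$. The two distributions then have the same auxiliary function $a$, and $\overline F_M(n)\sim\overline F(n)\exp\big(n/(2a(n)^2)\big)$.*

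*Proof.* If $F\in\mathcal D_0(a)$, then (6) and the boundedness of $\Delta$ force $\sqrt x/a(x)$ to be bounded. Hence $a$ is a scale, $H$ satisfies (13), and Theorem 3 gives $F_M\in\mathcal D_0(a)$. The tail formula follows from (15).

Conversely, let $F_M\in\mathcal D_0(a)$. For $x\ge1$, the step $x\mapsto x+\sqrt x$ increases $\sqrt x$ by at least $1/3$. So there is a constant $C$ such that
$$H(s)-H(y)\le C(1+\sqrt s-\sqrt y)\le C\big(1+(s-y)/\sqrt s\big)\qquad(0<y\le s).$$
Thus $e^{H(s)-H_M(s)}\le Ee^{C(1+Z_s^+)}$, which is bounded by (4). Together with (3), this gives $H-H_M=O(1)$. Therefore $H_M(s+\sqrt s)-H_M(s)$ is bounded, and (12) forces $\sqrt s/a(s)$ to be bounded. The scale is then steady, and Theorem 3 gives $F\in\mathcal D_0(a)$. ∎

Perline's conditions imply $F\in\mathcal D_0$ and $\Delta\to0$. Corollary 1 needs no density, replaces $\Delta\to0$ by boundedness, and includes the converse.

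## 3 Examples and sharpness of the conditions

This section examines mixtures whose tail ratio oscillates, mixtures with a Weibull tail, and the optimality of Corollary 1.

### 3.1 Oscillating ratios and light mixing tails

Take $H(x)=2^{\lceil\log_2x\rceil}$. A maximizer $m_s$ is either a power of $2$ or the stationary point $s$. The latter is excluded, because $\Phi(s)-\Phi(s/2)\ge s>s\log2$. Comparing consecutive powers gives $m_s=2^j$ for $2^j<s\log2<2^{j+1}$. By Proposition 1 and Theorem 1, the limit points of $r_n$ fill the interval $[\frac12\log2,\log2]$.

One might expect Theorem 2(A) to extend to $\beta=\infty$. It does not, and the growth that guarantees a null limit has an extra logarithm.

**Proposition 5.** *Let $x_0=\infty$.*

*(A) If $r_n\to0$, then $H(x)/x\to\infty$.*

*(B) If $H(x)/(x\log x)\to\infty$, then $r_n\to0$.*

*(C) If $V$ is nondecreasing and $\liminf V(x)/(x\log x)<\infty$, there is a mixing distribution with $H\ge V$ eventually and $r_n\not\to0$.*

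*Proof.* (A) We have $H_M(n+1)-H_M(n)=-\log r_n\to\infty$, so $H_M(s)/s\to\infty$. Now apply (3).

(B) Take $y=1$ in (10).

(C) Choose $c>0$ and points $y_0\ge2$, $y_j\ge y_{j-1}^2$, with $V(y_j)\le cy_j\log y_j$. Let $H=0$ on $(0,y_0]$ and $H=cy_j\log y_j$ on $(y_{j-1},y_j]$. Then $H\ge V$ beyond $y_0$. At $x=y_j$, the numerator in (10) vanishes unless $y\le\sqrt x$, so the supremum is at most $2c$. ∎

With $V(x)=x\log x$, all exponential moments of $\lambda$ are finite, yet the sample maximum does not concentrate on two consecutive integers.

### 3.2 Mixing distributions with a Weibull tail

A distribution has a Weibull tail if $H$ is regularly varying with index $\alpha>0$. The next corollary answers the question of Valiquette et al. (2023) about this family.

**Corollary 2.** *Let $F$ have a Weibull tail of index $\alpha$, let $\rho=\max(1,\alpha)$, and let $\Phi^\leftarrow$ be the generalized inverse of $\Phi$. Then*
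$$r_n\sim\Phi^\leftarrow(n/\rho)/n.$$
*The limit is $1$ if $\alpha<1$ and $0$ if $\alpha>1$. If $\alpha=1$, a limit exists if and only if $H(x)/x$ tends to some $\beta\in[0,\infty]$, and it then equals $(1+\beta)^{-1}$.*

*Proof.* The function $\Phi$ is regularly varying with index $\rho$. Hence $\Phi^\leftarrow$ is regularly varying and $\Phi^\leftarrow(\Phi(x))\sim x$ (Bingham et al., 1987, Theorem 1.5.12). By (11), $m_s\sim\Phi^\leftarrow(s/\rho)$, and (9) gives $r_n\sim m_n/n$. If $H(x)/x\to\infty$, then (11) gives $m_n/n\to0$. The remaining claims follow from Theorem 2(A) and Proposition 5(A). ∎

For $0<\alpha<1$, apply Theorem 3 with $a(x)=x^{1-\alpha}/\alpha$. It shows that $F_M\in\mathcal D_0$ whenever
$$H(x)=x^\alpha+o(1+x^{2\alpha-1}).$$
This includes the Weibull distribution, whose mixture tail was studied by Asmussen et al. (1999) and Foss and Korshunov (2000).

It also includes irregular distributions. For $H(x)=\lceil x^\alpha\rceil$, the intensity is a power of a geometric variable, and $F\notin\mathcal D_0$ because $H$ is integer-valued. Nevertheless, $F_M\in\mathcal D_0$ exactly when $1/2<\alpha<1$. Indeed, Corollary 1 excludes $\alpha\le1/2$, and Theorem 2 excludes $\alpha\ge1$.

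### 3.3 Optimality of the square-root condition

Both implications of Corollary 1 fail as soon as $\Delta$ is allowed to be unbounded, however slowly.

**Theorem 4.** *Let $\omega(x)\to\infty$. Among mixing distributions with $\Delta(x)\le\omega(x)$ for large $x$, there exist:*

*(A) one with a smooth hazard rate satisfying $(1/h)'\to0$, so that $F\in\mathcal D_0$, and with $H(x)\sim2\sqrt x$, such that $F_M$ is in no domain of attraction;*

*(B) one with $F\notin\mathcal D_0$ and $F_M\in\mathcal D_0$.*

*Proof.* (A) Choose $c_1\ge100$ and $c_{j+1}\ge100c_j$ such that $\omega\ge j^2$ on $[c_j/4,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $H(x)=\int_0^xh$, where
$$\frac1{h(x)}=\sqrt x\,\Big[1-\sum_{j\ge1}(1-j^{-2})\,\chi\Big(\frac{x-c_j}{j\sqrt{c_j}}\Big)\Big].$$
Put $y_j=c_j-2j\sqrt{c_j}$ and $z_j=c_j+2j\sqrt{c_j}$. The intervals $[y_j,z_j]\subset[c_j/2,3c_j/2]$ are disjoint, and $h(x)=x^{-1/2}$ outside them. On $[y_j,z_j]$, we have $h(x)\le j^2x^{-1/2}$ and $(1/h)'=O(1/j)$. Thus $(1/h)'\to0$, and $\Delta\le\omega$ eventually. Moreover,
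$$j^3\le H(z_j)-H(y_j)=O(j^3),$$
so $H(x)=2\sqrt x+O(\log^4x)$.

Consider the continuous function $p_j(s)=P(W_s\le z_j)$. At $s=z_j+j\sqrt{c_j}$, formulas (2) and (5) give
$$1-p_j(s)\le\frac{P(W_s>z_j)}{P(W_s\le y_j)}\le\frac{e^{-j^3}}{P(T_s\le y_j)}=e^{-j^3+O(j^2)}\to0.$$
At $s=2z_j$, formulas (2)–(4) give $p_j(s)\le3e^{H(2z_j)-z_j/4}\to0$. For large $j$ there is therefore $s_j\in[z_j+j\sqrt{c_j},2z_j]$ with $p_j(s_j)=1/2$. Note that $(s_j-z_j)/\sqrt{s_j}\to\infty$.

On $[z_j,s_j]$ we have $h\le2/\sqrt{s_j}$. Hence, by (2) and (3), for $A>0$,
$$P\big(z_j<W_{s_j}<s_j-A\sqrt{s_j}\big)\le3E\big[e^{2Z_{s_j}};\,Z_{s_j}>A\big].$$
By (4), the right side tends to $0$ as $A\to\infty$, uniformly in $j$. Consequently,
$$\lim_{A\to\infty}\limsup_{j\to\infty}\Big|P\Big(\frac{s_j-W_{s_j}}{\sqrt{s_j}}>A\Big)-\frac12\Big|=0.$$
So no subsequence of $(s_j-W_{s_j})/\sqrt{s_j}$ is tight, and none tends to $+\infty$ in probability. Proposition 4 then excludes $F_M\in\mathcal D_0\cup\mathcal D_+$. The unbounded support of $F_M$ excludes $\mathcal D_-$.

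(B) Choose $t_1\ge1$ and $t_{j+1}\ge2t_j$ with $\omega\ge j^2$ on $[t_j,\infty)$. Let $w=1$ on $(0,t_1]$ and $w(t_j)=j$, with linear interpolation in $\log x$. Then $w$ is slowly varying, $w\to\infty$ and $w=o(\omega)$. Set
$$a(x)=\frac{\sqrt x}{w(x)},\qquad H(x)=\Big\lceil\int_0^x\frac{du}{a(u)}\Big\rceil.$$
We have $\Delta\sim w$, so $\Delta\le\omega$ eventually. The scale $a$ is regularly varying, so the integral satisfies (13). Since $L=1+w^2\to\infty$, rounding does not affect (13), and Theorem 3 gives $F_M\in\mathcal D_0$. As $H$ is integer-valued, $F\notin\mathcal D_0$. ∎

The mixture in (A) is long-tailed by Theorem 2. Thus a Weibull tail of index below $1$ does not ensure attraction, even when it is combined with the von Mises condition $(1/h)'\to0$.

## 4 Conclusion and perspectives

Theorems 1 and 2 settle the limiting behaviour of the tail ratio for every Poisson mixture. A positive limit depends only on the exponential rate of decay of the mixing tail, and a null limit is governed by condition (10).

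Gumbel attraction depends on finer information, namely the increments of $H$ over distances $a(x)+x/a(x)$. Theorem 3 characterizes it for all steady scales, which include every regularly varying scale and every auxiliary function of order at least $\sqrt x$. We have not characterized attraction with a scale that is not steady. Proposition 4 gives a necessary condition in that case, and turning it into an explicit criterion on $F$ remains open.

## References

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *Journal of Applied Probability*, 7, 99–113.

Asmussen, S., Klüppelberg, C., & Sigman, K. (1999). Sampling at subexponential times, with queueing applications. *Stochastic Processes and their Applications*, 79, 265–286.

Balkema, A. A., Klüppelberg, C., & Resnick, S. I. (1999). Limit laws for exponential families. *Bernoulli*, 5, 951–968.

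Bingham, N. H., Goldie, C. M., & Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Foss, S., & Korshunov, D. (2000). Sampling at a random time with a heavy-tailed distribution. *Markov Processes and Related Fields*, 6, 543–568.

Grandell, J. (1997). *Mixed Poisson Processes*. Chapman & Hall.

Jelenković, P., Momčilović, P., & Zwart, B. (2004). Reduced load equivalence under subexponentiality. *Queueing Systems*, 46, 97–112.

Karlis, D., & Xekalaki, E. (2005). Mixed Poisson distributions. *International Statistical Review*, 73, 35–58.

Kasahara, Y. (1978). Tauberian theorems of exponential type. *Journal of Mathematics of Kyoto University*, 18, 209–219.

Perline, R. (1998). Mixed Poisson distributions tail equivalent to their mixing distributions. *Statistics and Probability Letters*, 38, 229–233.

Resnick, S. I. (1987). *Extreme Values, Regular Variation and Point Processes*. Springer.

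Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shimura, T. (2012). Discretization of distributions in the maximum domain of attraction. *Extremes*, 15, 299–317.

Valiquette, S., Toulemonde, G., Peyhardi, J., Marchand, É., & Mortier, F. (2023). Asymptotic tail properties of Poisson mixture distributions. arXiv:2305.17095.

Willmot, G. E. (1990). Asymptotic tail behaviour of Poisson mixtures with applications. *Advances in Applied Probability*, 22, 147–159.
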